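# Noise Sensitivity of Compressed Sensing with Generalized Elastic Net Prior: A Short Proof without Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the noise sensitivity theorem of Wang and Liang for the LASSO with generalized elastic net prior (GENP-LASSO), which reconstructs a sparse signal from noisy linear samples and a noisy initial estimate. We first use Gordon's comparison inequality to reduce the reconstruction error to one scalar equation. We then read the minimax risk, the nearly-least-favorable signals and the tuning parameters from this equation. No message passing algorithm or state evolution theorem is needed. The proof applies to the actual estimator as well as to its formal prediction, and it gives one explicit pair of parameters that meets the minimax bound for all sparse signal distributions.

## 1. Introduction

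In compressed sensing (CS) with side information, a signal $x\in\mathbb R^n$ with $k$ nonzero entries has to be recovered from

$$y=Ax+w\in\mathbb R^m,\qquad \tilde x=x+e\in\mathbb R^n. \tag{1}$$

The entries of $A$, $w$ and $e$ are independent centered Gaussians with variances $1/m$, $\sigma^2$ and $\sigma_s^2$. The problem is described by the ratios

$$\delta=m/n,\qquad \rho=k/m,\qquad \varepsilon=\delta\rho,\qquad \gamma=\sigma_s/\sigma .$$

Wang and Liang [1] call $\tilde x$ a generalized elastic net prior (GENP), and study the GENP-LASSO

$$\hat x(\lambda,\tau)\in\arg\min_z\ \tfrac12\|y-Az\|_2^2+\lambda\|z\|_1+\tfrac\tau2\|\tilde x-z\|_2^2 . \tag{2}$$

Their main theorem [1, Prop. 5.1] gives the minimax mean squared error (MSE) of (2) in closed form, together with nearly-least-favorable signals and tuning parameters. Unlike that of the LASSO, this risk is finite on the whole $(\delta,\rho)$ plane.

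The argument in [1] goes through approximate message passing (AMP). An iteration is constructed and its fixed points are matched with (2). Its state evolution is derived heuristically, with a pointer to [3] for a rigorous treatment. The fixed point of the state evolution is then analyzed and bounded from both sides. Finally, the result is transferred to (2) by the procedure of [2, Prop. 4.2]. That procedure assumes that AMP and the convex program have the same asymptotic error, which for the plain LASSO is the main theorem of [4].

In this paper, we replace this chain by the single equation (8) below. Multiplying it by the error gives the upper bound. Reading it as a soft thresholding rule gives the lower bound. One integration by parts gives the parameters. Apart from textbook convexity and probability, the only result we quote is Gordon's comparison inequality in its convex form, which concerns neither sparsity nor estimation.

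### 1.1. Related work

The noise sensitivity framework is due to Donoho, Maleki and Montanari [2], and the facts on soft thresholding in Sec. 2 are classical [2, 5]. In [2], the penalty is chosen after the signal distribution, and the parameters in [1] also depend on that distribution. However, the risk in [1] is defined with the parameters chosen first. We prove the theorem in this stronger order. AMP with more general side information is studied in [6].

Gordon's inequality [7] was applied to the LASSO by Stojnic [8] and developed into a general method in [9, 10]. Our Sec. 3 is a compact instance of this method, and its techniques are not new. Localizing the minimizer by strong convexity of the auxiliary objective follows [9] and Miolane and Montanari [11]. Solving the scalar equation by minimization in $L^2$ follows [12, 13]; see also [14]. Uniqueness of a fixed point through monotonicity of the normalized risk is used, for example, in [15].

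The distance from a Gaussian to a scaled subdifferential, which appears in our upper bound, is the central quantity of [16, 17]. In [17], the small-noise error of the LASSO is computed at a fixed penalty and conjectured to be the worst case. Our $\lambda^*$ extends the optimal penalty found there. The contribution of this paper is the direct argument of Appendix B, in particular its upper bound at fixed parameters, of which we know no earlier version.

## 2. Background: Soft Thresholding and Gaussian Comparison

Let $\eta(t;\theta)=\operatorname{sign}(t)(|t|-\theta)_+$. For a random variable $X$ and an independent $Z\sim\mathcal N(0,1)$, put

$$\operatorname{mse}(X,\alpha)=\mathbb E\big[(\eta(X+Z;\alpha)-X)^2\big].$$

At noise level $\xi$ and threshold $\alpha\xi$, the MSE of soft thresholding is $\xi^2\operatorname{mse}(X/\xi,\alpha)$.

Fix $0<\varepsilon\le1$, and let $\mathcal F_\varepsilon$ be the set of laws with mass at least $1-\varepsilon$ at zero. Let $X_h\sim p_h$ equal $0$ with probability $1-\varepsilon$, and $\pm h$ with probability $\varepsilon/2$ each.

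For a constant $\mu$, the error $\eta(\mu+Z;\alpha)-\mu$ is the point of $[Z-\alpha,Z+\alpha]$ nearest to $-\mu$. Thus $\operatorname{mse}(\mu,\alpha)$ is even in $\mu$, has derivative $2\mu\,\mathbb P(|\mu+Z|<\alpha)$, and increases with $|\mu|$ to $1+\alpha^2$. For every $X$ with law in $\mathcal F_\varepsilon$, this gives

$$\operatorname{mse}(X,\alpha)\le M(\alpha):=\varepsilon(1+\alpha^2)+(1-\varepsilon)\,\mathbb E(|Z|-\alpha)_+^2=\lim_{h\to\infty}\operatorname{mse}(X_h,\alpha). \tag{3}$$

The minimax threshold MSE is $M^\pm=\min_{\alpha\ge0}M(\alpha)$, and we write $\alpha^\pm$ for the minimizer.

We need two more facts. First, for any $h_j\to\infty$ and any $\alpha_j\ge0$,

$$\liminf_j\ \operatorname{mse}(X_{h_j},\alpha_j)\ge M^\pm . \tag{4}$$

Indeed, we may assume $\alpha_j\to\alpha\in[0,\infty]$. The errors at $\pm h_j$ and at $0$ then tend to $Z\mp\alpha$ and $\eta(Z;\alpha)$, and Fatou's lemma applies.

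Second, Gaussian integration by parts gives

$$\mathbb E(|Z|-\alpha)_+^2+\alpha\,\mathbb E(|Z|-\alpha)_+=\mathbb E[Z\eta(Z;\alpha)]=\mathbb P(|Z|>\alpha).$$

Since $\alpha M'(\alpha)$ vanishes at $\alpha^\pm$, it follows that

$$M^\pm=M(\alpha^\pm)-\tfrac12\alpha^\pm M'(\alpha^\pm)=\varepsilon+(1-\varepsilon)\,\mathbb P(|Z|>\alpha^\pm). \tag{5}$$

The comparison inequality that we quote is the following.

**Theorem 2.1** ([7]; [9, Thm. II.1, Eqs. (16) and (21)]). *Let $W\in\mathbb R^{m\times d}$, $f\in\mathbb R^m$ and $\bar g\in\mathbb R^d$ have independent standard normal entries. Let $\mathcal A\subset\mathbb R^d$ and $\mathcal B\subset\mathbb R^m$ be compact, and let $\psi$ be continuous. Define*

$$\Gamma=\min_{a\in\mathcal A}\max_{r\in\mathcal B}\ \{r^TWa+\psi(a,r)\},\qquad 
\Gamma'=\min_{a\in\mathcal A}\max_{r\in\mathcal B}\ \{\|a\|_2f^Tr+\|r\|_2\,\bar g^Ta+\psi(a,r)\}.$$

*Then $\mathbb P(\Gamma<t)\le2\,\mathbb P(\Gamma'\le t)$ for all $t$. If both sets are convex and $\psi$ is convex in $a$ and concave in $r$, then also $\mathbb P(\Gamma>t)\le2\,\mathbb P(\Gamma'\ge t)$.*

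## 3. GENP-aided LASSO and Its Scalar Equation

From now on $\sigma=1$ and $0<\gamma<\infty$. The general case follows by multiplying amplitudes and $\lambda$ by $\sigma$, and variances and MSEs by $\sigma^2$. The parameters satisfy $\lambda,\tau\ge0$ and are not both zero.

Let $m/n\to\delta>0$, and let the empirical law of the entries of $x$ converge weakly to $p$. No moment condition is needed, and signals with i.i.d. entries are covered by conditioning. Define

$$\operatorname{MSE}(p,\lambda,\tau)=\liminf_{n\to\infty}\tfrac1n\,\mathbb E\|\hat x(\lambda,\tau)-x\|_2^2 . \tag{6}$$

We will see that this is a true limit when $\tau>0$. The case $\tau=0$ enters only in the lower bound, where the $\liminf$ gives the strongest statement.

### 3.1. The scalar equation

Let $X\sim p$, $Z\sim\mathcal N(0,1)$ and $E\sim\mathcal N(0,\gamma^2)$ be independent, and let $L^2$ be the space of square-integrable functions of $(X,Z,E)$. To each $V\in L^2$ we attach the numbers

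$$q=\mathbb EV^2,\qquad s=\sqrt{1+q/\delta},\qquad \beta=s-\mathbb E[ZV]/\delta . \tag{7}$$

We call $V$ a *solution* if $\beta>0$ and, almost surely,

$$(\beta/s+\tau)\,V=\beta Z+\tau E-\lambda S,\qquad S\in\partial|X+V| . \tag{8}$$

Here $\partial|t|$ is $\{\operatorname{sign}t\}$ for $t\neq0$ and $[-1,1]$ for $t=0$. With $\kappa=\beta/s$ and $u=\tau/\kappa$, Eq. (8) is equivalent to

$$X+V=\eta\Big(X+\frac{sZ+uE}{1+u};\ \frac{\lambda}{\kappa(1+u)}\Big). \tag{9}$$

The noise in (9) has variance $\xi^2=(s^2+u^2\gamma^2)/(1+u)^2$, which satisfies

$$N(q):=\Big(\frac1{1+q/\delta}+\frac1{\gamma^2}\Big)^{-1}\le\ \xi^2\ \le\max(s^2,\gamma^2). \tag{10}$$

The left inequality is Cauchy–Schwarz, with equality at $u=s^2/\gamma^2$. The function $N$ is the noise-plus-interference level of [1].

**Proposition 3.1.** *A solution exists for every $p$, $\lambda$ and $\tau$.*

*Proof.* Put $R(v;x,e)=\frac\tau2(v-e)^2+\lambda(|x+v|-|x|)$ and $\mathcal R(V)=\mathbb E\,R(V;X,E)$. The functional

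$$J(V)=\tfrac\delta2\,\beta(V)_+^2+\mathcal R(V)$$

is convex and continuous on $L^2$. It therefore has a minimizer if its sublevel sets are bounded.

Suppose that $J(V_j)\le C$ and $t_j=\|V_j\|_{L^2}\to\infty$. Along a subsequence, $V_j/t_j$ converges weakly to some $U$. Since $\mathcal R(V_j)\le C$, convexity and weak lower semicontinuity give $\mathcal R(tU)\le\mathcal R(0)$ for all $t>0$. This forces $U=0$, because otherwise $\mathcal R(tU)/t$ tends to $\infty$ if $\tau>0$, and to $\lambda\mathbb E|U|>0$ if $\tau=0$. Hence $\mathbb E[ZV_j]=o(t_j)$, and $J(V_j)\ge(\frac12-o(1))t_j^2-\lambda t_j$, a contradiction.

The first term of $J$ has gradient $\beta_+(V/s-Z)$, and $\mathcal R$ acts pointwise. So a minimizer satisfies (8) with $\beta_+$ in place of $\beta$. If $\beta_+=0$, then $V$ is the unique minimizer of $R(\cdot\,;X,E)$. It is then independent of $Z$, so $\beta=s>0$, a contradiction. ∎

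### 3.2. Connection to GENP-LASSO

**Proposition 3.2.** *For any solution, $\frac1n\|\hat x-x\|_2^2\to q$ in probability, and so $\operatorname{MSE}(p,\lambda,\tau)\ge q$. If $\tau>0$, the expectations in (6) converge to $q$.*

*Proof.* See Appendix A. ∎

## 4. Noise Sensitivity Analysis of GENP-LASSO

All the risk formulas come from the function

$$T(q)=\frac q{N(q)}=\frac{\delta q}{\delta+q}+\frac q{\gamma^2}.$$

It is an increasing bijection of $[0,\infty)$. Solving a quadratic equation gives its inverse,

$$Q(\mu)=\frac{-G_\mu+\sqrt{G_\mu^2+4\delta\gamma^2\mu}}2,\qquad G_\mu=\delta\gamma^2+\delta-\gamma^2\mu . \tag{11}$$

The formal MSE of [1], written $\operatorname{fMSE}(p,\alpha)$, is the fixed point of the map that sends $q$ to the MSE of soft thresholding with noise variance $N(q)$ and threshold $\alpha\sqrt{N(q)}$. In other words, it solves

$$T(q)=\operatorname{mse}\big(X/\sqrt{N(q)},\ \alpha\big). \tag{12}$$

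There is exactly one root, since the right side is positive, continuous and nonincreasing in $q$.

Put $M^*=Q(M^\pm)$ and $\mathrm{NPI}^*=N(M^*)$. For $0<c<1$, let $h^\pm$ be the least $h\ge0$ with $\operatorname{mse}(X_h,\alpha^\pm)\ge(1-c)M^\pm$. We can now state the theorem of Wang and Liang.

**Proposition 4.1.** *Let $\delta>0$ and $0<\varepsilon=\delta\rho\le1$.*

*(1) The minimax risk is finite and equals*

$$\inf_{\lambda,\tau}\ \sup_{p\in\mathcal F_\varepsilon}\operatorname{MSE}(p,\lambda,\tau)=M^* . \tag{13}$$

*The infimum is attained at*

$$\lambda^*=\alpha^\pm/\sqrt{\mathrm{NPI}^*},\qquad \tau^*=1/\gamma^2 . \tag{14}$$

*(2) The three-point law with amplitude $h^*=h^\pm\sqrt{\mathrm{NPI}^*}$ is $c$-nearly-least-favorable:*

$$q_c:=Q\big((1-c)M^\pm\big)\le\operatorname{fMSE}(p_{h^*},\alpha^\pm)\le M^* . \tag{15}$$

*If $h^\pm>0$, the value $q_c$ is attained exactly at amplitude $h^\pm\sqrt{N(q_c)}$.*

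*(3) The threshold $\alpha^\pm$ minimizes $\sup_{p\in\mathcal F_\varepsilon}\operatorname{fMSE}(p,\alpha)$, and the minimum is $M^*$. For $p\in\mathcal F_\varepsilon$, let*

$$q=\operatorname{fMSE}(p,\alpha^\pm),\qquad \xi^2=N(q),\qquad u=\frac{1+q/\delta}{\gamma^2},$$

*and let $D=\mathbb P(|X+\xi Z|>\alpha^\pm\xi)$ be the equilibrium detection rate. The formal minimax parameters*

$$\lambda=(1+u)\,\alpha^\pm\xi\,\kappa,\qquad \tau=u\kappa,\qquad\text{where }\ \kappa=1-\frac D{(1+u)\delta}, \tag{16}$$

*give $\operatorname{MSE}(p,\lambda,\tau)=q\le M^*$ whenever they are admissible, i.e., whenever $\kappa>0$. For $p=p_h$ and $h\to\infty$, they are eventually admissible and tend to (14).*

*Proof.* See Appendix B. ∎

Two details differ from the wording of [1], and both are necessary.

First, the statement in [1] displays $q_c$ (with one $c$ omitted under the square root) as the value of the formal MSE at $h^*$. Its proof derives the inequality (15). Equality fails when $h^\pm>0$, because then $h^*/\sqrt{N(q_c)}>h^\pm$, so the right side of (12) exceeds the left side at $q_c$.

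Second, the condition $\kappa>0$ is implicit in [1], and it is not automatic. Take $X=0$ and fix $\varepsilon<1$. Then $D$ and $m_0=\operatorname{mse}(0,\alpha^\pm)$ do not depend on $\delta$, and $m_0<D$ by the identity before (5). Since $q/\gamma^2\le T(q)=m_0$, we get $(1+u)\delta\le\delta(1+\gamma^{-2})+m_0<D$ for small $\delta$. The parameters (16) are then negative. The pair (14) has no such restriction.

The special cases discussed in [1] can be read from $T$. Dropping its first term gives the denoising bound $M^*\le\gamma^2M^\pm$. Dropping its second term gives the LASSO bound $M^*\le M^\pm/(1-M^\pm/\delta)$ when $M^\pm<\delta$. The first term alone stays below $\delta$, which produces the phase transition of the LASSO. The prior adds the unbounded term $q/\gamma^2$, which removes it. Finally, (13) extends to $\rho=0$ with value zero, since $\mathcal F_0\subset\mathcal F_\varepsilon$ and $M^\pm\to0$ as $\varepsilon\to0$.

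## 5. Conclusions and Future Work

The noise sensitivity of GENP-LASSO follows from one scalar equation, without the analysis of an iterative algorithm. The proof also shows that the likelihood weight $\sigma^2/\sigma_s^2$ is a minimax choice of $\tau$ at every sampling rate and sparsity.

Our upper bound uses the $\ell_1$ norm only through monotonicity of its subdifferential and one Gaussian distance. It would be natural to try the same argument for block-sparse and low-rank signals.

## Appendix A. Proof of Proposition 3.2

On $\mathbb R^n$ we use the inner product $\langle a,b\rangle_n=a^Tb/n$ and its norm $\|\cdot\|_n$, also for gradients and Hessians. Put

$$\delta_n=m/n,\qquad s_n(v)=\sqrt{1+\|v\|_n^2/\delta_n},\qquad R_n(v)=\tfrac1n\sum_iR(v_i;x_i,e_i).$$

Limits of random variables are in probability.

**Comparison.** The error $\hat v=\hat x-x$ minimizes the convex function

$$F(v)=\tfrac1{2n}\|w-Av\|_2^2+R_n(v).$$

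We have $w-Av=Wa$, where $W=[\sqrt mA,\ w]$ is standard Gaussian and $a=(-v/\sqrt m,\,1)$ has Euclidean norm $s_n(v)$. Hence

$$nF(v)=\max_r\ \{r^TWa-\tfrac12\|r\|_2^2+nR_n(v)\}.$$

Writing $\bar g=(g,g_0)$, the corresponding maximum in $\Gamma'$ equals $nL(v)$, where

$$L(v)=\frac{\delta_n}2\,b(v)_+^2+R_n(v),\qquad b(v)=\frac{\|f\|_2}{\sqrt m}\,s_n(v)-\frac{\langle g,v\rangle_n}{\delta_n}+\frac{g_0}{\sqrt m}.$$

Let $v$ range over a compact set $K$. Apply Theorem 2.1 conditionally on $e$, with $r$ in a ball whose radius tends to infinity. For each realization, both min-max values are eventually independent of the radius. Therefore

$$\begin{aligned}
\mathbb P(\min\nolimits_KF<t)&\le2\,\mathbb P(\min\nolimits_KL\le t),\\
\mathbb P(\min\nolimits_KF>t)&\le2\,\mathbb P(\min\nolimits_KL\ge t)\quad\text{if }K\text{ is convex.}
\end{aligned} \tag{A.1}$$

**An approximate minimizer of $L$.** By (9), $V=\varphi(X,Z,E)$ for a continuous function with $|\varphi(x,z,e)|\le C(1+|z|+|e|)$. Set $v^0_i=\varphi(x_i,g_i,e_i)$.

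The averages $\|v^0\|_n^2$, $\langle g,v^0\rangle_n$ and $R_n(v^0)$ have variance $O(1/n)$. Their means are integrals of bounded continuous functions against the empirical law of $x$. They therefore tend to $q$, $\mathbb E[ZV]$ and $\mathcal R(V)$. In particular, $b_0:=b(v^0)\to\beta>0$ and $L(v^0)\to J(V)$.

Take $K=\{v:\|v\|_n\le\sqrt q+1\}$. With probability tending to one, $v^0\in K$ and $b_0>0$. The tangent inequality for $\frac12b_+^2$ at $b_0$ then gives

$$L(v)-L(v^0)\ge\ell(v)-\ell(v^0),\qquad \ell=\delta_nb_0\,b+R_n .$$

The Hessian of $\delta_ns_n$ is at least $s_n^{-3}I$. So, with probability tending to one, $\ell$ is $2c_0$-strongly convex on $K$, for a constant $c_0>0$ independent of $n$.

By (8) in each coordinate, $-\beta(v^0/s-g)$ is a subgradient of $R_n$ at $v^0$. Thus $\ell$ has there the subgradient

$$b_0\Big(\frac{\|f\|_2}{\sqrt m}\,\frac{v^0}{s_n(v^0)}-g\Big)-\beta\Big(\frac{v^0}s-g\Big),$$

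whose norm tends to zero. We conclude that, uniformly on $K$,

$$L(v)\ge J(V)+c_0\|v-v^0\|_n^2-o_{\mathbb P}(1). \tag{A.2}$$

**Localization.** For $0<t<1$, let $K_t=\{v\in K:|\|v\|_n-\sqrt q|\ge t\}$. Combine (A.1) with (A.2) and $L(v^0)\to J(V)$. With probability tending to one,

$$\min_KF\le J(V)+\tfrac13c_0t^2<J(V)+\tfrac23c_0t^2\le\min_{K_t}F .$$

The set $K_t$ contains the boundary of $K$, and $F$ is convex. Every global minimizer of $F$ therefore lies in $K\setminus K_t$. This proves $\|\hat v\|_n^2\to q$, and Fatou's lemma gives $\operatorname{MSE}\ge q$.

If $\tau>0$, then $F(\hat v)\le F(0)$ implies $\|\hat v\|_n^2\le C(1+\|w\|_2^2/n+\|e\|_n^2)$, with $C$ depending only on $\lambda$ and $\tau$. The right side has bounded second moment, so the expectations converge too. ∎

## Appendix B. Proof of Proposition 4.1

Write $s_*=\sqrt{1+M^*/\delta}$ and $\beta_*=1/s_*$.

**Upper bound in part (1).** Take the parameters (14), any $p\in\mathcal F_\varepsilon$, and a solution $V$. By Prop. 3.2, we must show that $q\le M^*$.

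The Gaussian variable $Y=\beta_*Z+\tau E$ has variance $\omega^2=\beta_*^2+\tau=1/\mathrm{NPI}^*$. Thus $\lambda=\alpha^\pm\omega$ and $M^\pm=\omega^2M^*$. Choose $S_0\in\partial|X|$ to minimize $|Y-\lambda S_0|$. Then $Y-\lambda S_0$ equals $Y-\lambda\operatorname{sign}X$ when $X\ne0$, and $\eta(Y;\lambda)$ when $X=0$. Since $\mathbb P(X\neq0)\le\varepsilon$,

$$\mathbb E(Y-\lambda S_0)^2\le\omega^2M(\alpha^\pm)=\omega^4M^* .$$

Monotonicity of the subdifferential gives $SV\ge S_0V$. Multiply (8) by $V$, take expectations, and use (7) and Cauchy–Schwarz:

$$\begin{aligned}
(\beta/s+\tau)\,q&\le(\beta-\beta_*)\,\mathbb E[ZV]+\mathbb E[(Y-\lambda S_0)V]\\
&\le\delta(\beta-\beta_*)(s-\beta)+(\beta_*^2+\tau)\sqrt{qM^*}.
\end{aligned}$$

Suppose that $q>M^*$. Then $\tau q\ge\tau\sqrt{qM^*}$, so the terms in $\tau$ can be dropped. Divide by $\delta$, and use $q/\delta=s^2-1$ and the Cauchy–Schwarz inequality $1+\sqrt{qM^*}/\delta\le ss_*$. This gives

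$$\beta\Big(s-\frac1s\Big)\le(\beta-\beta_*)(s-\beta)+\beta_*^2(ss_*-1)=\beta\Big(s-\frac1{s_*}\Big)-(\beta-\beta_*)^2 .$$

Since $\beta>0$, we get $s\le s_*$, which contradicts $q>M^*$.

**Lower bound in part (1).** Fix any $(\lambda,\tau)$. Let $q_h$ belong to a solution for $p_h$, and put $\bar q=\sup_hq_h$. By Prop. 3.2 it suffices to show that $\bar q\ge M^*$, so assume that $\bar q$ is finite.

By (9), $q_h=\xi_h^2\operatorname{mse}(X_{h/\xi_h},\alpha_h)$ for some $\alpha_h\ge0$. By (10), $\xi_h$ is bounded and

$$T(\bar q)\ge T(q_h)\ge q_h/\xi_h^2=\operatorname{mse}(X_{h/\xi_h},\alpha_h).$$

Letting $h\to\infty$ and using (4) gives $T(\bar q)\ge M^\pm$, that is, $\bar q\ge M^*$.

**Part (2).** Since $N\le\gamma^2$, Eqs. (3) and (12) give

$$\sup_{p\in\mathcal F_\varepsilon}\operatorname{fMSE}(p,\alpha)=\lim_{h\to\infty}\operatorname{fMSE}(p_h,\alpha)=Q(M(\alpha)). \tag{B.1}$$

In particular, $q=\operatorname{fMSE}(p_{h^*},\alpha^\pm)$ is at most $M^*$. Hence $h^*/\sqrt{N(q)}\ge h^\pm$, and (12) gives $T(q)\ge(1-c)M^\pm$. This is (15). If $h^\pm>0$ and the amplitude is $h^\pm\sqrt{N(q_c)}$, both sides of (12) equal $(1-c)M^\pm$ at $q_c$.

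**Part (3).** The first assertion follows from (B.1), because $Q$ is increasing. With the notation of (16) and $s^2=1+q/\delta$, define

$$V=\eta\Big(X+\frac{sZ+uE}{1+u};\ \alpha^\pm\xi\Big)-X .$$

By the equality case of (10), the noise has variance $\xi^2$, so $\mathbb EV^2=q$ by (12). Gaussian integration by parts gives $\mathbb E[ZV]=sD/(1+u)$, so $\beta=\kappa s$. If $\kappa>0$, then $V$ satisfies (9) for the parameters (16). It is thus a solution, and Prop. 3.2 gives $\operatorname{MSE}=q$.

Finally, let $p=p_h$ and $h\to\infty$. Then $q\to M^*$ by (B.1), and $D\to M^\pm=M^*/\mathrm{NPI}^*$ by (5). Since $1+u=s^2/N(q)$, we get

$$\kappa\to1-\frac{M^*}{\delta s_*^2}=\frac1{s_*^2}>0 .$$

Substituting these limits into (16) gives (14). ∎
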